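\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\let\div\relax
\DeclareMathOperator{\div}{div}
\newcommand{\mmd}{\mathsf{MMD}}
\newcommand{\dissip}{\mathsf{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\bl}{\mathsf{b}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\indic}{\mathbf{1}}
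\newcommand{\ep}{\varepsilon}

\title[Confinement and relaxation for Coulomb discrepancy flows]{Confinement and algebraic relaxation for Coulomb discrepancy flows on Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Wasserstein gradient flow of the squared Coulomb Maximum Mean Discrepancy (MMD) on $\R^d$, $d\ge2$, without symmetry or positivity assumptions.

First, we prove that no mass escapes to infinity, whatever the initial probability measure, if the target density is bounded by a multiple of $(1+|x|)^{-d}$. For $d\ge3$, the flow then converges to the target narrowly and in MMD. For $d=2$ and targets bounded by a multiple of $(1+|x|)^{-2-a}$ with $a>0$, it converges narrowly, and also in MMD if the energy is finite at some positive time.

Second, if the target is bounded by a multiple of $(1+|x|)^{-d-a}$ with $a>0$ and the source has a finite moment of some positive order, we obtain a polynomial tail bound that is uniform in time and an algebraic decay rate for the MMD. The exponents depend on a dimensional constant obtained by compactness. For such targets, a bounded source supported at a large distance comparable to $D$ relaxes in a time of exact order $D^d$.

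Finally, we show that algebraic decay cannot in general be improved to exponential decay. If the source and target are bounded above and below on the same ball, vanish outside it, and have different means, then mass leaves the ball and the squared MMD is at least of order $t^{-2}$.

The main ingredient is a Liouville theorem for a repulsive cloud attracted by a point charge.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting and escape of mass}

Let $d\ge2$, let $\g$ be the fundamental solution of $-\Delta$ on $\R^d$, and write
\[
\kk(x):=-\nabla\g(x)=\frac{x}{\sigma_d|x|^d},\qquad \sigma_d:=|\mathbb S^{d-1}|.
\]
Given a bounded probability density $\mu$ (the target) and $\rho_0\in\Pc(\R^d)$ (the source), we study
\begin{equation}\label{eq:PDE}
\partial_t\rho+\div(\rho E)=0,\qquad E_t=\kk*(\rho_t-\mu),\qquad \rho|_{t=0}=\rho_0.
\end{equation}
This equation is a Wasserstein gradient flow. Its energy, the squared Coulomb MMD, and its dissipation are
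\[
\mmd^2(\rho,\mu):=\frac12\int_{\R^d}|\kk*(\rho-\mu)|^2\,dx,
\qquad
\dissip(\rho\mid\mu):=\int_{\R^d}|\kk*(\rho-\mu)|^2\,d\rho .
\]
Flows of this type are used to transport a reference distribution onto a prescribed one \cite{AKSG19}, so the first question about them is whether they reach the target.

On $\R^d$, the difficulty is that repulsion might carry part of the source to infinity. A cloud of fixed mass spread over a length $R$ moves with speed of order $R^{1-d}$. An escaping cloud would therefore have size $t^{1/d}$ and would dissipate energy at the rate $t^{-2+2/d}$. For $d\ge3$ this rate is integrable and the energy of the configuration stays bounded, so the energy--dissipation inequality is compatible with escape. Moreover, the part of the target left uncovered has exactly the mass of the cloud, so its attraction has the same size as the self-repulsion of the cloud. The purpose of this paper is to show that the attraction prevails when the target decays at infinity.

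\subsection{Literature review}

For $\mu=0$, solutions spread self-similarly on the scale $t^{1/d}$; see \cite{BLL12,SV14}. For nonzero targets, most convergence results concern compact domains. Boufad\`ene and Vialard \cite{BV25} proved exponential convergence on closed manifolds for positive H\"older densities. On the torus, Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCFR26} obtained weak convergence for all bounded data, and exponential convergence for uniformly positive targets. Lee and Ghosal \cite{LG26} treat the periodic particle approximation, and Lin and Rigollet \cite{LR26} treat smoother kernels with uniform target on closed manifolds. On the real line, the flow can be analyzed through quantile functions \cite{DSBHS26}.

Our starting point is the work of Chodron de Courcel and Rosenzweig \cite{CR26}, who construct solutions of \eqref{eq:PDE} from arbitrary probability measures. Three of their results concern long times on $\R^d$.
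\begin{itemize}[leftmargin=2em]
\item Bounded radial solutions converge exponentially if the target is bounded above and below on its support, a ball or annulus which contains the source \cite[Corollary~1.15]{CR26}.
\item A localized source at distance $D$ from a compactly supported target needs a time at least of order $D$ to relax \cite[Theorem~1.16]{CR26}.
\item In the plane, finite energy implies tightness and hence narrow convergence \cite[Theorem~1.22]{CR26}.
\end{itemize}
In \cite[Section~7]{CR26} they ask whether a fixed solution converges, even narrowly, when $d\ge3$; whether planar solutions converge in MMD; which localization assumptions give a rate; and whether support inclusion persists without radial symmetry.

For the kernels $-|x|^q$, $0<q<2$, on $\R^d$, Rosenzweig, Slep\v{c}ev, and Wang \cite{RSW26} prove convergence to the target, without a rate, conditionally on uniform-in-time moment and $L^p$ bounds. We know of no published convergence theorem for \eqref{eq:PDE} that covers general nonradial data on $\R^d$, $d\ge3$, even when the data are smooth and compactly supported.

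\subsection{Our contributions}

We answer the four questions above for target densities satisfying
\begin{equation}\label{eq:target}
\mu(x)\le K(1+|x|)^{-d-a}\qquad(x\in\R^d),
\end{equation}
where $K\ge1$ and, depending on the statement, $a=0$ or $a>0$. This class contains all bounded compactly supported densities, finite Gaussian mixtures, and Student distributions. No regularity, lower bound, or connectedness of the support is required. Throughout, a \emph{solution} is a global weak solution furnished by \cite[Theorem~1.2]{CR26}.

\begin{thm}[Global convergence]\label{thm:convergence}
Let $d\ge2$, let $\mu$ satisfy \eqref{eq:target} with $a=0$, and let $\rho$ be a solution with arbitrary initial datum $\rho_0\in\Pc(\R^d)$.
\begin{enumerate}[(i),leftmargin=2.5em]
\item The family $\{\rho_t:t\ge0\}$ is tight.
\item If $d\ge3$, then $\rho_t\rightharpoonup\mu$ narrowly and $\mmd^2(\rho_t,\mu)\to0$ as $t\to\infty$.
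\item If $d=2$ and \eqref{eq:target} holds for some $a>0$, then $\rho_t\rightharpoonup\mu$ narrowly. If in addition the energy is finite at some positive time, then $\mmd^2(\rho_t,\mu)\to0$.
\end{enumerate}
\end{thm}

No rate can be uniform over all sources \cite[Corollary~1.17]{CR26}. The next theorem gives a rate that depends on the source only through its tails. For $D\ge1$, set $\Phi_2(D):=\log(2D)$ and $\Phi_d(D):=1$ for $d\ge3$.

\begin{thm}[Confinement and algebraic relaxation]\label{thm:rate}
For every $d\ge2$ there is $a_d\in(0,1]$ with the following property. Let $0<a\le a_d$ and $D\ge1$. Suppose that $\mu$ satisfies \eqref{eq:target} and that
\begin{equation}\label{eq:source}
\rho_0(B_r^c)\le (D/r)^a\qquad\text{for all }r>0 .
\end{equation}
Then there is $C=C(d,a,K)$ such that every solution satisfies, for all $r,t>0$,
\begin{equation}\label{eq:tails}
\rho_t(B_r^c)\le C\min\Bigl\{\Bigl(\frac Dr\Bigr)^a,\ r^{-a}+\Bigl(\frac{D^d}{t}\Bigr)^{\frac a{d+a}}\Bigr\},
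\end{equation}
and, for all $t\ge2D^d$,
\begin{equation}\label{eq:rate}
\mmd^2(\rho_t,\mu)\le C\,\Phi_d(D)\Bigl(\frac{D^d}{t}\Bigr)^{\gamma},
\qquad \gamma:=\frac{a}{4(d+1)(d+2)(d+a)} .
\end{equation}
\end{thm}

After decreasing $a$ and using Markov's inequality, the theorem applies to every target satisfying \eqref{eq:target} with a positive exponent and every source with a finite moment of positive order. The number $a_d$ comes from a compactness argument, and we make no claim that $\gamma$ is optimal. The time scale $D^d$ and the exponent $a/(d+a)$ in \eqref{eq:tails} are optimal.

\begin{prop}[Sharpness of the time scale]\label{prop:sharp}
Let $d\ge2$ and let $\rho_0$ be a bounded probability density.
\begin{enumerate}[(i),leftmargin=2.5em]
\item Let $\mu$ satisfy \eqref{eq:target} with $a=0$. There are $c,D_0>0$, depending only on $d$ and $\mu$, such that if $D\ge D_0$ and $\rho_0(B_D)=0$, then $\mmd^2(\rho_t,\mu)\ge c\,\Phi_d(D)$ for $t\le cD^d$.
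\item In the setting of Theorem~\ref{thm:rate}, suppose that $\liminf_{r\to\infty}r^a\rho_0(B_r^c)>0$. Then there is $c>0$ such that $\liminf_{t\to\infty}t^{a/(d+a)}\rho_t(B_r^c)\ge c$ for every $r>0$.
\end{enumerate}
\end{prop}

Thus, if \eqref{eq:target} holds with $a>0$, $D$ is large, and a bounded source is supported in $\{D\le|x|\le2D\}$, then the time needed to reduce the energy to $\ep\Phi_d(D)$ lies between $cD^d$ and $C_\ep D^d$ for each small $\ep>0$.

Our last result shows that the exponential convergence of radial solutions is unstable.

\begin{thm}[Loss of support inclusion]\label{thm:lower}
Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded open set with $|\partial\Omega|=0$. Let $\mu,\rho_0$ be bounded probability densities vanishing outside $\Omega$, with $\mu>0$ and $\rho_0\ge\lambda>0$ almost everywhere in $\Omega$. Suppose that $E_0$ does not vanish identically outside $\overline\Omega$, which is the case if $\rho_0$ and $\mu$ have different means. Then there is $c>0$ such that, for all large $t$,
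\[
\rho_t(\R^d\setminus\overline\Omega)\ge c\,t^{-1},\qquad \mmd^2(\rho_t,\mu)\ge c\,t^{-2}.
\]
\end{thm}

For instance, let $\mu$ be uniform on $B_1$ and let $\rho_0=(1+\ep x_1)\mu$ with $0<\ep<1$. By Theorems~\ref{thm:rate} and~\ref{thm:lower}, the energy eventually lies between two negative powers of $t$.

\subsection{Method of proof}

The central step is Proposition~\ref{prop:improve}. If the mass outside a ball, measured with a soft cutoff, is at most $m$ at all times, and the data have small tails, then the mass outside a fixed dilate of that ball is at most a fixed fraction of $m$. Nothing is assumed about the dynamics inside the smaller ball.

If this failed, almost all of the allowed mass would stay far from the origin over a long range of times. A blow-up limit would then be a cloud that is attracted by a point charge and never touches it. An energy argument forces such a cloud to expand, to have nonnegative renormalized energy, and to have a self-similar blow-down. The maximum principle shows that every such self-similar profile has negative renormalized energy. In the plane, a virial identity already gives the contradiction.

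Several ingredients adapt familiar ideas. The reduction to a Liouville theorem follows the compactness and rigidity pattern of \cite{KM06,PQS07}, and the iteration over scales is modeled on De Giorgi's improvement of oscillation. The Lyapunov functional in self-similar variables is the one used for target-free equations in \cite{CV11,SV14}, with a point charge added. Proposition~\ref{prop:rigidity} is a quantitative form, for bounded densities, of the rigidity theorem \cite[Theorem~1.21]{CR26}. Its proof borrows from the theory of equations that hold only where the gradient is large \cite{IS16}, and from the device of shifting a test function off its critical points \cite{IS13}.

\subsection{Organization of the paper}

Section~\ref{sec:exterior} proves scale-invariant bounds away from the target, and Section~\ref{sec:rigidity} proves quantitative rigidity. Section~\ref{sec:liouville} contains the Liouville theorem, which is used in Section~\ref{sec:improve} to improve tails. Theorems~\ref{thm:convergence} and~\ref{thm:rate} are proved in Section~\ref{sec:convergence}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:open} lists some remaining questions.

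\section{Scale-invariant exterior estimates}\label{sec:exterior}

\subsection{Facts from the Cauchy theory}

We use the following results of \cite[Theorem~1.2 and Section~2]{CR26}. Solutions are narrowly continuous and satisfy $\|\rho_t\|_{L^\infty}\le\|\mu\|_{L^\infty}+1/t$. Bounded weak solutions are determined by their initial data. If the energy is finite at a time $s>0$, then
\begin{equation}\label{eq:EDI}
\mmd^2(\rho_t,\mu)+\int_s^t\dissip(\rho_{t'}\mid\mu)\,dt'\le\mmd^2(\rho_s,\mu)\qquad(t\ge s).
\end{equation}
Also, $\int_0^1\|E_t\|_{L^\infty}\,dt\le C(d,\|\mu\|_{L^\infty})$, so testing against a cutoff gives
\begin{equation}\label{eq:short}
\rho_t(B_{2r}^c)\le\rho_0(B_r^c)+C/r\qquad(0\le t\le1,\ r>0).
\end{equation}

By a \emph{bounded solution} we mean the solution for nonnegative $\rho_0,\mu\in L^1\cap L^\infty$ of equal mass, not necessarily one. For $r,m>0$, this class is invariant under
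\begin{equation}\label{eq:scaling}
\rho_t(x)\mapsto\frac{r^d}{m}\rho_{r^dt/m}(rx),\qquad \mu(x)\mapsto\frac{r^d}{m}\mu(rx),
\end{equation}
which divides lengths by $r$ and masses by $m$. The field of a bounded solution is bounded, continuous, log-Lipschitz in space, and has bounded divergence. It generates a flow of homeomorphisms $X_t$ with $\rho_t=(X_t)_\#\rho_0$ and Jacobian $\exp\int_0^t(\div E_s)(X_s)\,ds$; see \cite{AB08,DL89}. Hence, along almost every trajectory, $\varrho(t)=\rho_t(X_t(x))$ solves
\begin{equation}\label{eq:logistic}
\dot\varrho=\varrho\,\bigl(\mu(X_t(x))-\varrho\bigr).
\end{equation}
In particular, if $\mu\le M$ along the trajectory during $[t-s,t]$, then $\varrho(t)\le M+1/s$.

We will often pass to limits, and we record the justification once. Let nonnegative densities $\theta^n$ be bounded in $L^1\cap L^\infty$ and converge weak-$*$ to $\theta$. Since $\kk\in L^1+C_0$ and the fields are equicontinuous, $\kk*\theta^n\to\kk*\theta$ locally uniformly. If $d\ge3$ and the convergence is narrow, then also $\int(\g*\theta^n)\theta^n\to\int(\g*\theta)\theta$. Curves of such densities solving continuity equations with uniformly bounded velocities are weak-$*$ equicontinuous in time. They therefore converge at every time along a subsequence, and the flux $\theta^n(\kk*\theta^n)$ passes to the limit.

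\subsection{Density and velocity bounds}

For $f\in L^1(\R^d)$ and $r>0$, define the soft tail
\[
\Theta_r(f):=\int_{\R^d}\min\{|y|/r,1\}\,|f(y)|\,dy .
\]
It is nonincreasing in $r$ and dominates $\int_{B_r^c}|f|$. Along a solution we abbreviate $\Theta_r(t):=\Theta_r(\rho_t+\mu)$.

\begin{lemma}\label{lem:field}
If $f\in L^1\cap L^\infty$ and $0<\ell\le|x|/2$, then
\[
\Bigl|\kk*f(x)-\kk(x)\int f\Bigr|\le C_d\,\ell\,\|f\|_{L^\infty(B_\ell(x))}+C_d\,\ell^{1-d}\,\Theta_{|x|}(f).
\]
\end{lemma}

\begin{proof}
The left side is at most $\int|\kk(x-y)-\kk(x)|\,|f(y)|\,dy$. For $|y|\le|x|/2$, the kernel is at most $C|y||x|^{-d}$. For $|y|>|x|/2$, it is at most $C\ell^{1-d}+|\kk(x-y)|\indic_{B_\ell(x)}(y)$. Integrating gives the claim.
\end{proof}

The constants in the next lemma depend neither on the total mass nor on the $L^\infty$ norms of the data.

\begin{lemma}[Exterior regularization]\label{lem:density}
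Let $\rho$ be a bounded solution with $\Theta_1(t)\le1$ for all $t\ge0$, and suppose that $\mu(x)\le K|x|^{-d}$ for $|x|\ge1$. There are $C,c>0$, depending only on $d$ and $K$, such that for $t>0$ and $|x|\ge2$,
\begin{equation}\label{eq:density}
\rho_t(x)\le C\min\{|x|,t^{1/d}\}^{-d}\ \text{ a.e.},\qquad |E_t(x)|\le C\min\{|x|,t^{1/d}\}^{1-d}.
\end{equation}
Moreover,
\begin{align}
|X_t(x)|&\le\max\{|x|,2\}+Ct^{1/d}&&\text{for all }x\text{ and }t,\label{eq:outward}\\
|X_t(x)|&\ge|x|/2&&\text{if }|x|\ge4\text{ and }t\le c|x|^d.\label{eq:inward}
\end{align}
\end{lemma}

\begin{proof}
For $|x|>1$, put $s(t,x):=\min\{|x|-1,t^{1/d}\}$. Fix $T$, and let $\Lambda$ be the least constant such that $\rho_t\le(\Lambda/s(t,\cdot))^d$ almost everywhere in $\{|x|>1\}$ for all $t\in(0,T]$. It is finite because $\rho$ is bounded. Suppose that $\Lambda$ exceeds a large constant $\Lambda_0(d,K)$.

Fix $(t,x)$, and write $s=s(t,x)$ and $\ell=s/\Lambda$. On $[t/2,t]\times B_{s/2}(x)$ we have $s(\cdot,\cdot)\ge s/2$, and therefore
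\[
\rho\le2^d\ell^{-d},\qquad \mu\le2^dKs^{-d}\le\tfrac14\ell^{-d}.
\]
Since $\rho-\mu$ has integral zero, Lemma~\ref{lem:field} gives $|E|\le C_d\ell^{1-d}$ on $[t/2,t]\times B_{s/4}(x)$. For $\Lambda_0$ large, $[t-4\ell^d,t]\subset[t/2,t]$, and during this interval the trajectory through $(t,x)$ moves by at most $4C_d\ell<s/4$. By \eqref{eq:logistic}, for almost every $x$,
\[
\rho_t(x)\le\tfrac14\ell^{-d}+\tfrac14\ell^{-d}=\tfrac12(\Lambda/s)^d .
\]
This contradicts the minimality of $\Lambda$. Hence $\Lambda\le\Lambda_0$ for every $T$, which gives the density bound. The field bound follows from Lemma~\ref{lem:field} with $\ell=s(t,x)/2$.

Finally, a trajectory has speed at most $Ct^{1/d-1}$ whenever $|X_t|\ge\max\{2,t^{1/d}\}$. Integrating this bound gives \eqref{eq:outward} and \eqref{eq:inward}.
\end{proof}

\section{Quantitative rigidity}\label{sec:rigidity}

In this section, we show that small dissipation forces the source to lie almost below the target on bounded sets. The masses are not required to agree. Set
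\[
\beta:=\frac1{4(d+2)}.
\]

\begin{prop}\label{prop:rigidity}
Let $0\le\rho,\mu\le M$ be densities of mass at most one. If $r\ge1$ and $\varphi:\R^d\to[0,1]$ is $1$-Lipschitz and vanishes outside $B_r$, then
\[
\int\varphi\,(\rho-\mu)\,dx\le C(d,M)\,r^d\,\dissip(\rho\mid\mu)^\beta .
\]
\end{prop}

\begin{proof}
We may assume that $\dissip(\rho\mid\mu)<1$. Fix $\ep\in(0,1)$ with $\ep^{d+2}\ge\dissip(\rho\mid\mu)$.

\smallskip\noindent\underline{Step 1: removal of the fast mass.}
Let $E=\kk*(\rho-\mu)$ and $\rho':=\rho\indic_{\{|E|>\ep\}}$. By Chebyshev's inequality, $\int\rho'\le\ep^d$. Splitting the convolution at distance $\ep$ gives $\|\kk*\rho'\|_{L^\infty}\le C\ep$. Put $f:=\rho-\rho'-\mu$, and let $v\in C^1(\R^d)$ satisfy $\nabla v=-\kk*f$. Then $-\Delta v=f$, $|f|\le M$, and $|\nabla v|\le C$. For a suitable $C_1=C_1(d,M)$, the open set $\{|\nabla v|>C_1\ep\}$ lies in $\{|E|>\ep\}$, where $f=-\mu$. Thus
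\begin{equation}\label{eq:subharm}
\Delta v\ge0\quad\text{in }\{|\nabla v|>C_1\ep\}.
\end{equation}

\smallskip\noindent\underline{Step 2: an approximate mean value inequality.}
Set $\ell=\ep^{1/4}$, $s=\ep^{3/4}$, and $\lambda=2dC_1\ep^{1/4}$. On an arbitrary ball $B=B_\ell(x_0)$, solve $-\Delta P=\lambda$ with $P=v$ on $\partial B$. Since $|\Delta(P-v)|\le C$, we have $|P-v|\le C\dist(\cdot,\partial B)$. Let $(x,z)$ maximize $v(x)-P(z)$ over all $x,z\in\overline B$ with $|x-z|\le s$.

Suppose that $\dist(x,\partial B)>s$. Then $z$ minimizes $P$ over $\overline{B_s(x)}\subset B$, and the minimum principle gives
\[
P(y)-P(z)\ge\frac{\lambda}{2d}\bigl(s^2-|y-x|^2\bigr)\qquad\text{for }y\in\overline{B_s(x)}.
\]
Hence $|z-x|=s$ and $|\nabla P(z)|\ge\lambda s/d=2C_1\ep$. The function $y\mapsto v(x+y)-P(z+y)$ has a local maximum at $0$, so $\nabla v(x)=\nabla P(z)$. By \eqref{eq:subharm}, its Laplacian is at least $\lambda$ near $0$. This contradicts the strong maximum principle.

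Therefore $x$ and $z$ are within distance $2s$ of $\partial B$, and
\[
v(x_0)-P(x_0)\le v(x)-P(z)\le|v(x)-v(z)|+|v(z)-P(z)|\le Cs .
\]
Let $\psi$ be $2d/\ell^2$ times the Dirichlet Green function of $B_\ell$ with pole at the origin. It is a radial probability density supported in $\overline{B_\ell}$, and
$v(x_0)-P(x_0)=\frac{\ell^2}{2d}(\psi*f(x_0)-\lambda)$.
Since $x_0$ is arbitrary, $\psi*f\le\lambda+Cs/\ell^2\le C\ep^{1/4}$ everywhere.

\smallskip\noindent\underline{Step 3: conclusion.}
Using $\|\varphi-\psi*\varphi\|_{L^\infty}\le\ell$ and $\|f\|_{L^1}\le2$, we obtain
\[
\int\varphi(\rho-\mu)\le\int\rho'+\int\varphi\,(\psi*f)+2\ell\le Cr^d\ep^{1/4}.
\]
It remains to let $\ep^{d+2}\downarrow\dissip(\rho\mid\mu)$.
\end{proof}

For probability densities, let $\bl(\rho,\mu)\in[0,1]$ be the supremum of $\int\varphi(\rho-\mu)$ over all $1$-Lipschitz functions $\varphi:\R^d\to[0,1]$. Replacing $\varphi$ by $1-\varphi$ shows that $\bl$ also bounds the absolute values of these integrals.

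\begin{cor}\label{cor:static}
Let $\rho,\mu\le M$ be probability densities, and write $\bl=\bl(\rho,\mu)$. With $C=C(d,M)$,
\begin{align}
\bl&\le\rho(B_r^c)+Cr^d\,\dissip(\rho\mid\mu)^\beta\qquad(r\ge1),\label{eq:bl}\\
\mmd^2(\rho,\mu)&\le C\,\bl^{\frac2{d+1}}+C\int_1^\infty\min\{\bl,\Theta_r(\rho+\mu)^2\}\,r^{1-d}\,dr.\label{eq:energy-bl}
\end{align}
\end{cor}

\begin{proof}
For \eqref{eq:bl}, apply Proposition~\ref{prop:rigidity} to $\min\{\varphi,(r+1-|x|)_+\}$, which lies below $\varphi$ and agrees with it on $B_r$.

For \eqref{eq:energy-bl}, let $f=\rho-\mu$ and let $G_r$ be the heat kernel at time $r^2$. By Plancherel's theorem, $\mmd^2(\rho,\mu)=2\int_0^\infty\|G_r*f\|_{L^2}^2\,r\,dr$. We claim that
\[
\|G_r*f\|_{L^2}^2\le C\min\bigl\{1,\ r^{-d}(1+r^{-1})\,\bl,\ r^{-d}\,\Theta_r(f)^2\bigr\}.
\]
The first bound holds because $\|f\|_{L^2}\le C$. The second follows from $\|G_r*f\|_{L^2}^2\le2\|G_r*f\|_{L^\infty}$ and the definition of $\bl$. For the third, write $G_r*f=\int(G_r(\cdot-y)-G_r)f(y)\,dy$ and use $\|G_r(\cdot-y)-G_r\|_{L^2}\le Cr^{-d/2}\min\{|y|/r,1\}$. Now use the first two bounds for $r\le1$ and the last two for $r\ge1$.
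\end{proof}

In the opposite direction, Gauss's law and Cauchy--Schwarz on spheres give, as in \cite[Lemma~5.2]{CR26},
\begin{equation}\label{eq:gauss}
\mmd^2(\rho,\mu)\ge\frac1{2\sigma_d}\int_0^\infty\bigl(\rho(B_r)-\mu(B_r)\bigr)^2r^{1-d}\,dr .
\end{equation}

\section{A Liouville theorem for the point-charge problem}\label{sec:liouville}

Seen from far away, the target and the mass near it act as a single attracting charge. This leads to the equation
\begin{equation}\label{eq:sink}
\partial_t\theta+\div(\theta V)=0,\qquad V=V[\theta]:=\kk*\theta-\kk .
\end{equation}

\begin{mydef}\label{def:escape}
A \emph{nonabsorbed cloud} is a weak-$*$ continuous curve $(\theta_t)_{t\ge0}$ of nonnegative densities of mass at most one which solves \eqref{eq:sink} in distributions and has the following properties. There are constants $\delta,\eta\in(0,1)$ and $C_0<\infty$, and a function $Q:[0,\infty)\to[1,\infty)$ with $Q^d$ Lipschitz, such that for all $s,t\ge0$:
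\begin{enumerate}[(a),leftmargin=2.5em]
\item $\theta_t(x)\le C_0|x|^{-d}\indic_{\{|x|\ge\delta Q(t)\}}$ and $\theta_t(B_{Q(t)})\ge\eta$;
\item $\theta_s(B_r)\le\theta_t(B_{R})$ whenever $R^d\ge r^d+C_0|t-s|$.
\end{enumerate}
\end{mydef}

\begin{thm}\label{thm:liouville}
For $d\ge2$, there is no nonabsorbed cloud.
\end{thm}

Suppose that $\theta$ is such a cloud. By (a) and (b), its mass is a constant $m\in(0,1]$. In this section, constants may depend on $\theta$.

\subsection{Proof in dimension two}

Choose $0\le\varphi\in C_c^\infty(\R^2)$ with $\varphi(x)=|x|^2$ on $B_1$, and set $\varphi_\ell=\ell^2\varphi(\cdot/\ell)$. The function
\[
J_\ell(x,y):=(\nabla\varphi_\ell(x)-\nabla\varphi_\ell(y))\cdot\kk(x-y)
\]
is bounded uniformly in $\ell$ and equals $1/\pi$ on $B_\ell\times B_\ell$. By symmetrization,
\[
\frac d{dt}\int\varphi_\ell\,\theta_t=\frac12\iint J_\ell\,\theta_t\otimes\theta_t-\int J_\ell(\cdot,0)\,\theta_t
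=\frac{m^2}{2\pi}-\frac m\pi+O\bigl(\theta_t(B_\ell^c)\bigr).
\]
For $t\le\ell^2/(2C_0)$, property (b) gives $\theta_t(B_\ell^c)\le\theta_0(B_{\ell/2}^c)$. If $\ell$ is large, the derivative is therefore at most $-m/(4\pi)$ on this interval. Hence
\[
0\le\int\varphi_\ell\,\theta_0-\frac{m\ell^2}{8\pi C_0}.
\]
This is impossible, because $\ell^{-2}\int\varphi_\ell\,\theta_0\to0$ by dominated convergence.\qed

\subsection{Proof in dimensions at least three}

Here $\g(x)=|x|^{2-d}/((d-2)\sigma_d)>0$. Define the renormalized energy
\[
\Hc(\theta):=\frac12\int(\g*\theta)\,\theta-\int\g\,\theta .
\]

\smallskip\noindent\underline{Step 1: expansion and the sign of the energy.}
By (a), $\theta_t\le CQ(t)^{-d}$, and $\g\le CQ(t)^{2-d}$ on $\supp\theta_t$. Thus
\begin{equation}\label{eq:Hbound}
|\Hc(\theta_t)|\le CQ(t)^{2-d}.
\end{equation}
Let $u$ be the uniform probability density on $B_{\delta/2}$. By Newton's theorem, $\g*u=\g$ outside that ball. Hence $\Hc(\theta_t)$ differs by a constant from $\frac12\|\theta_t-u\|_{\dot H^{-1}}^2$. Since $\theta V$ is bounded in $L^2$, the Hilbert space chain rule gives
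\begin{equation}\label{eq:Hdot}
\frac d{dt}\Hc(\theta_t)=-\int|V|^2\,\theta_t\qquad\text{for a.e. }t.
\end{equation}

The density $\tilde\theta=Q(t)^d\theta_t(Q(t)\,\cdot)$ is bounded uniformly in $t$ and has mass at least $\eta$ in $\{\delta\le|x|\le1\}$. Apply Proposition~\ref{prop:rigidity} to $(\tilde\theta,u)$, with a test function that equals $\delta/2$ on this annulus and vanishes on $B_{\delta/2}\cup B_2^c$. We obtain $\dissip(\tilde\theta\mid u)\ge c$, that is,
\begin{equation}\label{eq:Dlower}
\int|V|^2\,\theta_t\ge c\,Q(t)^{2-2d}.
\end{equation}

By \eqref{eq:Hbound}--\eqref{eq:Dlower}, $I(t):=\int_t^\infty Q(s)^{2-2d}\,ds$ is finite. Since $Q^d$ is Lipschitz, $Q\le2Q(t)$ on $[t,t+cQ(t)^d]$, so $I(t)\ge cQ(t)^{2-d}$. Therefore $Q(t)\to\infty$ and $\Hc(\theta_t)\to0$. Integrating \eqref{eq:Hdot} over $[t,\infty)$ gives
\[
cI(t)\le\Hc(\theta_t)\le CQ(t)^{2-d}.
\]
It follows that $-I'=Q^{2-2d}\ge cI^{1+d/(d-2)}$, and hence $I(t)\le Ct^{-(d-2)/d}$. We conclude that
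\begin{equation}\label{eq:expansion}
\Hc(\theta_t)\ge0,\qquad Q(t)\ge c\,t^{1/d}.
\end{equation}

\smallskip\noindent\underline{Step 2: blow-down.}
The curves $\theta^n_t(x):=n\,\theta_{nt}(n^{1/d}x)$ solve \eqref{eq:sink}. By (a) and \eqref{eq:expansion}, $\theta_t^n$ is bounded by $C/t$ and vanishes for $|x|<ct^{1/d}$. By (b),
\[
\theta^n_t\bigl(B_{(2C_0t)^{1/d}}\bigr)\ge\theta_0\bigl(B_{(C_0nt)^{1/d}}\bigr)\longrightarrow m .
\]
Along a subsequence, $\theta^n_t$ thus converges narrowly for each $t>0$ to a solution $\bar\theta_t$ of \eqref{eq:sink} satisfying
\begin{equation}\label{eq:blowdown}
\int\bar\theta_t=m,\qquad \bar\theta_t\le\frac Ct\,\indic_{\{ct^{1/d}\le|x|\le Ct^{1/d}\}},\qquad \Hc(\bar\theta_t)\ge0 .
\end{equation}

\smallskip\noindent\underline{Step 3: a self-similar profile.}
Write $\bar V=V[\bar\theta_t]$. Since $x\cdot\kk(x)=(d-2)\g(x)$, symmetrization gives the virial identity $\int x\cdot\bar V\,\bar\theta_t=(d-2)\Hc(\bar\theta_t)$. Define
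\[
\Gc(t):=t^{1-2/d}\,\Hc(\bar\theta_t)+\frac{t^{-2/d}}{2d}\int|x|^2\,\bar\theta_t\ge0 .
\]
Identity \eqref{eq:Hdot} holds for $\bar\theta$ by the same proof, and $\frac d{dt}\int|x|^2\bar\theta_t=2\int x\cdot\bar V\,\bar\theta_t$. Together with the virial identity, these give
\[
-t\,\Gc'(t)=t^{2-2/d}\int\Bigl|\bar V-\frac{x}{td}\Bigr|^2\bar\theta_t
=\int\Bigl|V[\vartheta_t]-\frac xd\Bigr|^2\vartheta_t,
\qquad \vartheta_t:=t\,\bar\theta_t(t^{1/d}\,\cdot).
\]
Since $\Gc\ge0$ and $\int_1^\infty t^{-1}dt=\infty$, the right side tends to zero along some sequence of times. By \eqref{eq:blowdown}, the densities $\vartheta_t$ are uniformly bounded and supported in a fixed compact annulus. A subsequential limit $\vartheta$ is therefore bounded, has mass $m$, is compactly supported in $\R^d\setminus\{0\}$, and satisfies
\begin{equation}\label{eq:profile}
\Hc(\vartheta)\ge0,\qquad V[\vartheta](x)=x/d\quad\text{for all }x\in\supp\vartheta .
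\end{equation}
Here we used the continuity of $V[\vartheta]$ away from the origin.

\smallskip\noindent\underline{Step 4: the maximum principle.}
The potential $U:=\g*\vartheta-\g$ is $C^1$ on $\R^d\setminus\{0\}$, and it is harmonic there outside $\supp\vartheta$. It tends to $-\infty$ at the origin and to $0$ at infinity. If $\sup U>0$, then the supremum is attained, and by the strong maximum principle it is attained at some $x\in\supp\vartheta$. At that point $0=-\nabla U(x)=x/d$, which is impossible. Hence $U\le0$, and
\[
\Hc(\vartheta)=\frac12\int U\,\vartheta-\frac12\int\g\,\vartheta<0 .
\]
This contradicts \eqref{eq:profile} and proves Theorem~\ref{thm:liouville}.\qed

\section{Improvement of tails}\label{sec:improve}

We now convert the Liouville theorem into an estimate for \eqref{eq:PDE}.

\begin{prop}\label{prop:improve}
For $d\ge2$ and $K\ge1$, there is an integer $N=N(d,K)\ge2$ with the following property. Let $\rho$ be a bounded solution, and let $m>0$ and $R\ge r>0$ satisfy
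\begin{equation}\label{eq:improve-hyp}
\sup_{t\ge0}\Theta_r(t)\le m,\qquad \mu(x)\le Km|x|^{-d}\ \text{ on }B_r^c,\qquad \mu(B_r^c)+\rho_0(B_R^c)\le\frac mN .
\end{equation}
Then
\[
\Theta_{Nr}(t)\le\Bigl(1-\frac1N\Bigr)m\qquad\text{for all }t\ge\frac{NR^d}{m}.
\]
If $R=r$, the same inequality holds for all $t\ge0$.
\end{prop}

\begin{proof}
Suppose that the statement fails for every $N$. By \eqref{eq:scaling}, we may normalize each counterexample so that $r=m=1$. Then Lemma~\ref{lem:density} applies to it. There is a time $T$ with $\Theta_N(T)>1-1/N$, and either $T\ge NR^d$ or $R=1$. Below, $N$ is large and all constants depend only on $d$ and $K$. We will construct a nonabsorbed cloud as $N\to\infty$.

\smallskip\noindent\underline{Step 1: selection of the remote mass.}
Let $p:=(\rho_T+\mu)(B_{N/2}^c)$. On $B_{N/2}$ we have $|y|/N\le\frac12\min\{|y|,1\}$. Since $\Theta_1(T)\le1$, it follows that
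\[
1-\tfrac1N<\Theta_N(T)\le p+\tfrac12(1-p),
\]
so $p>1-2/N$. Define
\[
A:=\{x\in B_R:|X_T(x)|\ge N/2\},\qquad \theta_t:=(X_t)_\#(\rho_0\indic_A)\le\rho_t .
\]
By \eqref{eq:improve-hyp}, the mass $m_N$ of $\theta_t$ lies in $[1-3/N,1]$. If $R=1$, then \eqref{eq:outward} gives $T\ge cN^d\ge N$. Thus $T\ge NR^d$ in both cases.

From now on, $t\in[R^d,T]$ and $x\in A$, and we write $z=X_t(x)$. By \eqref{eq:outward}, $|z|\le Ct^{1/d}$. Whenever $|z|\ge4$, \eqref{eq:density} therefore gives
\begin{equation}\label{eq:onA}
\rho_t+\mu\le C|z|^{-d}\ \text{ a.e. in }B_{|z|/2}(z),\qquad |E_t(z)|\le C|z|^{1-d}.
\end{equation}
Consequently, $Y_t(x):=\max\{|X_t(x)|,4\}^d$ is $C_0$-Lipschitz in $t$, for some $C_0=C_0(d,K)$.

\smallskip\noindent\underline{Step 2: a region of inward motion.}
The function $f:=\rho_t-\theta_t-\mu$ has integral $-m_N$. Because $\theta_t\le\rho_t$,
\[
\Theta_1(f)\le\Theta_1(t)-\Theta_1(\theta_t)\le b:=\min\{1,\ 3/N+\theta_t(B_1)\}.
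\]
Suppose that $|z|\ge4$. Lemma~\ref{lem:field} with $\ell=b^{1/d}|z|/2$, together with \eqref{eq:onA} and $1-m_N\le b$, gives
\begin{equation}\label{eq:approx}
\bigl|E_t(z)-\kk*\theta_t(z)+\kk(z)\bigr|\le C\,b^{1/d}\,|z|^{1-d}.
\end{equation}

Let $\delta,\eta\in(0,1/2)$, and suppose also that $\theta_t(B_{|z|/\delta})\le\eta$. Split $\kk*\theta_t(z)$ into the contributions of the ball of radius $\eta^{1/d}|z|/2$ about $z$, the rest of $B_{|z|/\delta}$, and $B_{|z|/\delta}^c$. This yields
\[
|\kk*\theta_t(z)|\le C\bigl(\eta^{1/d}+\delta^{d-1}\bigr)|z|^{1-d}.
\]
In this situation $b\le3/N+\eta$. Put $c_0:=d/(2\sigma_d)$. We fix $\eta$ and $\delta$ so small that $C_0\delta^d<c_0$ and that, for large $N$, the last two displays imply $|E_t(z)+\kk(z)|\le\frac12|\kk(z)|$. Since $\frac d{dt}|X_t|^d=d|z|^{d-2}z\cdot E_t(z)$, this derivative is then at most $-c_0$.

Define the quantile radius $Q(t)\ge4$ by
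\[
Q(t)^d:=\sup\bigl\{y:\rho_0(\{x\in A:Y_t(x)<y\})\le\eta\bigr\}.
\]
The function $Q^d$ is $C_0$-Lipschitz, because each $t\mapsto Y_t(x)$ is. If $Q(t)>4$, then $\theta_t(B_{Q(t)})=\eta$, since $\theta_t$ has a density. Also, $Q(R^d)\le CR$ and $Q(T)\ge N/2$. We have shown that
\begin{equation}\label{eq:suction}
4\le|X_t(x)|\le\delta Q(t)\quad\Longrightarrow\quad\frac d{dt}|X_t(x)|^d\le-c_0 .
\end{equation}

\smallskip\noindent\underline{Step 3: a long time interval.}
Let $S_0$ be the last time in $[R^d,T]$ at which $Q\le8/\delta$. If there is no such time, let $S_0=R^d$. Then $Q\ge8/\delta$ on $[S_0,T]$, and
\[
T-S_0\ge cN\,Q(S_0)^d .
\]
In the first case, this follows from $Q(S_0)=8/\delta$, $Q(T)\ge N/2$, and the Lipschitz bound. In the second, it follows from $T\ge NR^d$ and $Q(R^d)\le CR$.

Choose $S\in[S_0,T)$ minimizing $Q(t)^d/(T-t)$, and set $q:=Q(S)$. Then
\begin{equation}\label{eq:pick}
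T-S\ge cNq^d,\qquad Q(t)^d\ge q^d\,\frac{T-t}{T-S}\quad(S\le t\le T).
\end{equation}

\smallskip\noindent\underline{Step 4: the selected mass avoids the region of inward motion.}
We claim that, for a small constant $c_1\in(0,1/2)$,
\begin{equation}\label{eq:hole}
|X_t(x)|\ge\delta Q(t)\qquad\text{for all }x\in A\text{ and }S\le t\le S+c_1(T-S).
\end{equation}
Otherwise, since $\delta Q\ge8$, we have $Y_t(x)<\delta^dQ(t)^d$ for some such $x$ and $t$. This strict inequality persists up to time $T$. Indeed, just before a first time of equality we would have $Y>4^d$, and \eqref{eq:suction} would give $(Y-\delta^dQ^d)'\le-c_0+C_0\delta^d<0$ almost everywhere there. A negative decreasing function cannot reach zero.

By \eqref{eq:suction} again, $Y_T(x)\le\max\{4^d,\,Y_t(x)-c_0(T-t)\}$. On the other hand, if $c_1$ is small and $N$ is large, \eqref{eq:pick} gives
\[
Y_t(x)\le Q(t)^d\le q^d+C_0c_1(T-S)\le c_0(T-t).
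\]
Hence $|X_T(x)|\le4$, contrary to $x\in A$. This proves \eqref{eq:hole}. In particular, $\theta_t(B_1)=0$ on this time interval, so \eqref{eq:approx} holds there with $b=3/N$.

\smallskip\noindent\underline{Step 5: passage to the limit.}
Set
\[
\theta^N_t(y):=q^d\,\theta_{S+q^dt}(qy),\qquad Q^N(t):=Q(S+q^dt)/q .
\]
By \eqref{eq:pick}, the interval in \eqref{eq:hole} contains $[0,cN]$ in the new time variable. On it, $(Q^N)^d$ is $C_0$-Lipschitz, $Q^N(0)=1$, and $Q^N(t)^d\ge\max\{1/2,\,1-Ct/N\}$. By \eqref{eq:onA}, \eqref{eq:hole}, and the Lipschitz bound on $Y$, the pair $(\theta^N,Q^N)$ has properties (a) and (b) of Definition~\ref{def:escape}, with constants independent of $N$. By \eqref{eq:approx}, $\theta^N$ solves a continuity equation whose velocity is
\[
V[\theta^N_t]+O(N^{-1/d})\qquad\theta^N_t\text{-almost everywhere}.
\]
Along a subsequence, $Q^N$ converges locally uniformly to a function that is at least $1$, and $\theta^N_t$ converges weak-$*$ for every $t\ge0$. The limit solves \eqref{eq:sink}, has mass at most one, and inherits (a) and (b). It is a nonabsorbed cloud, which contradicts Theorem~\ref{thm:liouville}.
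\end{proof}

\section{Confinement and convergence}\label{sec:convergence}

In this section we restart the solution at time $1$ and relabel that time as $0$. Thus $\rho$ is a bounded solution with $\rho_t,\mu\le K+1$, and \eqref{eq:EDI} holds also for $s=0$ when the initial energy is finite. By \eqref{eq:short}, the discarded part of the orbit is tight. Since $a_d\le1$, \eqref{eq:short} also preserves \eqref{eq:source} on that part, up to a factor $C(d,K)$. The time shift changes only the constants in \eqref{eq:tails} and \eqref{eq:rate}, since the second bound in \eqref{eq:tails} is trivial for $t\le2D^d$. Define
\[
\tau(r):=\sup_{t\ge0}\Theta_r(t)\le2 .
\]

\subsection{Tightness and convergence for \texorpdfstring{$d\ge3$}{d at least 3}}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}(i)--(ii)]
The function $\tau$ is nonincreasing. Suppose that its limit $m_\infty$ at infinity is positive. Apply Proposition~\ref{prop:improve} with $\max\{1,K/m_\infty\}$ in place of $K$, with $m=\tau(r)$, and with $R=r$. The hypotheses \eqref{eq:improve-hyp} hold for all large $r$, so $\tau(Nr)\le(1-1/N)\tau(r)$. Letting $r\to\infty$ gives a contradiction. Hence $\tau(r)\to0$, which proves (i).

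For $d\ge3$, the energy is finite by \eqref{eq:energy-bl}. By \eqref{eq:EDI}, there are times $t_n\to\infty$ with $\dissip(\rho_{t_n}\mid\mu)\to0$. Tightness and \eqref{eq:bl} give $\bl(\rho_{t_n},\mu)\to0$, and then \eqref{eq:energy-bl} gives $\mmd^2(\rho_{t_n},\mu)\to0$. The energy is monotone, so it tends to zero as $t\to\infty$. This implies convergence in distributions and, by tightness, narrow convergence.
\end{proof}

\subsection{Iteration over scales}

Fix $N:=N(d,1)$, and define $a_d\in(0,1]$ by
\[
N^{-a_d}=1-1/N .
\]
Let $\mu$ satisfy \eqref{eq:target} with $0<a\le a_d$. Choose $C_*=C_*(d,a,K)\ge\max\{2,K\}$ such that $2N\mu(B_r^c)\le C_*r^{-a}$ for all $r>0$. We derive two consequences of Proposition~\ref{prop:improve} that hold for every source.

First, put $\omega(r):=2N\rho_0(B_r^c)+C_*r^{-a}$. The hypotheses \eqref{eq:improve-hyp}, with $1$ in place of $K$, hold for $R=r$ and $m=\max\{\tau(r),\omega(r)\}$. Since $1-1/N\le N^{-a}$, we get
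\begin{equation}\label{eq:recursion}
\tau(Nr)\le N^{-a}\max\{\tau(r),\omega(r)\}\qquad(r>0).
\end{equation}

Second, let $m_j:=C_*N^{-aj}$. Since $\tau(r)\to0$, we can choose $R_j\ge N^j$ with $\tau(R_j)\le m_j/(2N)$. Set $t_0:=0$ and $t_{j+1}:=t_j+NR_j^d/m_j$. Then
\begin{equation}\label{eq:cascade}
\Theta_{N^j}(t)\le m_j\qquad\text{for all }t\ge t_j .
\end{equation}
This is clear for $j=0$. The induction step is Proposition~\ref{prop:improve} for the solution restarted at $t_j$, with $(r,R,m)=(N^j,R_j,m_j)$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Under \eqref{eq:source}, we have $\omega(r)\le C(D/r)^a$. Iterating \eqref{eq:recursion} along $r=N^jD$ and using the monotonicity of $\tau$, we obtain
\begin{equation}\label{eq:tau}
\tau(r)\le C\min\{1,(D/r)^a\}.
\end{equation}
We may therefore take $R_j=CDN^j$, and then $t_j\le C_2D^dN^{(d+a)j}$ with $C_2=C_2(d,a,K)$. Given $r$ and $t$, apply \eqref{eq:cascade} with the largest $j\ge0$ such that
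\[
N^j\le\min\bigl\{r,\ (t/(C_2D^d))^{1/(d+a)}\bigr\}.
\]
This gives
\begin{equation}\label{eq:theta-time}
\Theta_r(t)\le Cr^{-a}+C(D^d/t)^{\frac a{d+a}},
\end{equation}
and this bound is trivial if there is no such $j$. Estimates \eqref{eq:tau} and \eqref{eq:theta-time} prove \eqref{eq:tails}.

Next, $\min\{\bl,\Theta_r^2\}\le\bl^{1/2}\Theta_r$, and \eqref{eq:tau} gives $\int_1^\infty\tau(r)r^{1-d}\,dr\le C\Phi_d(D)$. Thus \eqref{eq:energy-bl} implies
\begin{equation}\label{eq:energy-final}
\mmd^2(\rho_t,\mu)\le C\,\Phi_d(D)\,\bl(\rho_t,\mu)^{\frac1{d+1}}\qquad(t\ge0).
\end{equation}
In particular, the initial energy is at most $C\Phi_d(D)\le CD^d$.

Let $\ep:=D^d/t\le1$. By \eqref{eq:EDI}, there is $t'\in[t/2,t]$ with $\dissip(\rho_{t'}\mid\mu)\le C\ep$. Using \eqref{eq:bl} and \eqref{eq:theta-time} with $r=\ep^{-\beta/(d+a)}$, we find
\[
\bl(\rho_{t'},\mu)\le C\bigl(r^{-a}+\ep^{\frac a{d+a}}+r^d\ep^\beta\bigr)\le C\ep^{\frac{a\beta}{d+a}} .
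\]
Now \eqref{eq:rate} follows from \eqref{eq:energy-final} at time $t'$ and the monotonicity of the energy.
\end{proof}

\subsection{Planar convergence}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}(iii)]
We may assume that $a\le a_2$. By \eqref{eq:cascade}, there is $D=D(a,K)\ge1$ such that
\begin{equation}\label{eq:asymptotic}
\limsup_{t\to\infty}\rho_t(B_r^c)\le(D/r)^a\qquad(r>0).
\end{equation}
Let $\bar\rho$ be the narrow limit of $\rho_{s_n}$ for some $s_n\to\infty$, and fix $T\ge2D^2$. By tightness and the uniform density bound, a subsequence of the curves $t\mapsto\rho_{s_n-T+t}$ converges to a bounded weak solution of mass one. Its value at time $T$ is $\bar\rho$, and its initial datum satisfies \eqref{eq:source} by \eqref{eq:asymptotic}. Bounded weak solutions are unique, so Theorem~\ref{thm:rate} applies to it. Hence $\mmd^2(\bar\rho,\mu)\le CT^{-\gamma}$, with $C$ independent of $T$. Therefore $\bar\rho=\mu$, and tightness gives $\rho_t\rightharpoonup\mu$.

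Suppose now that the energy is finite at some time. Restarting once more, we may take that time to be $0$. By \eqref{eq:gauss} and $\mu(B_r^c)\le Cr^{-a}$,
\[
\int_1^\infty\rho_0(B_r^c)^2\,\frac{dr}r<\infty .
\]
Thus $(\omega(N^j))_{j\ge0}$ is square summable. By \eqref{eq:recursion},
\[
\tau(N^j)\le2N^{-aj}+\sum_{i<j}N^{-a(j-i)}\omega(N^i),
\]
so $(\tau(N^j))_{j\ge0}$ is square summable by Young's inequality. Equivalently, $\int_1^\infty\tau(r)^2\,dr/r<\infty$. Narrow convergence gives $\bl(\rho_t,\mu)\to0$, and dominated convergence in \eqref{eq:energy-bl} then gives $\mmd^2(\rho_t,\mu)\to0$.
\end{proof}

\section{Obstructions to faster relaxation}\label{sec:lower}

In this section the source is bounded, and we return to the original time variable.

\subsection{The travel time}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) After the scaling \eqref{eq:scaling} with $r=1$ and $m=2$, Lemma~\ref{lem:density} applies. By \eqref{eq:inward}, $\rho_t(B_{D/2})=0$ for $t\le cD^d$, provided that $D\ge4$. Choose $r_0\ge1$ with $\mu(B_{r_0})\ge1/2$. Then \eqref{eq:gauss} gives, for large $D$,
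\[
\mmd^2(\rho_t,\mu)\ge\frac1{8\sigma_d}\int_{r_0}^{D/2}r^{1-d}\,dr\ge c\,\Phi_d(D).
\]

(ii) The proof of \eqref{eq:tau} applies to a bounded source without restarting. Hence, for each $R\ge D$, Lemma~\ref{lem:density} applies after scaling with length $R$ and mass $m=C(D/R)^a$. By \eqref{eq:inward},
\[
\rho_t(B_{2R}^c)\ge\rho_0(B_{4R}^c)\qquad\text{for }t\le c\,D^{-a}R^{d+a}.
\]
For large $t$, take $R=(D^at/c)^{1/(d+a)}$. The right side is then at least $c't^{-a/(d+a)}$, and $2R$ eventually exceeds any fixed $r$.
\end{proof}

\subsection{Loss of support inclusion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega_t:=X_t(\Omega)$. This set carries all the mass of $\rho_t$. By \eqref{eq:logistic}, $\dot\varrho\ge-\varrho^2$, so
\begin{equation}\label{eq:floor}
\rho_t\ge(t+1/\lambda)^{-1}\qquad\text{a.e. in }\Omega_t .
\end{equation}
The Jacobian formula shows that the volume of $\Omega_t$ is nondecreasing:
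\begin{equation}\label{eq:volume}
\frac d{dt}|\Omega_t|=\int_{\Omega_t}(\rho_t-\mu)\,dx=\mu(\Omega\setminus\Omega_t)\ge0\qquad\text{for a.e. }t.
\end{equation}

Suppose that $|\Omega_t|$ is constant. Since $\mu>0$ almost everywhere in $\Omega$, \eqref{eq:volume} implies that $\Omega_t=\Omega$ up to a null set, for almost every $t$. The indicator $w$ of $\R^d\setminus\Omega_t$ is transported by the flow, so $\partial_tw+\div(wE)=w\div E$ in distributions. Here $w$ is independent of time, and $\div E=\rho-\mu$ vanishes almost everywhere on $\{w=1\}$. Thus $\div(\indic_{\Omega^c}E_t)=0$ for almost every $t$, and by continuity also for $t=0$.

Test this identity against cutoffs of $h:=\g*(\rho_0-\mu)$. Since $\rho_0-\mu$ is compactly supported with integral zero, $h=O(|x|^{1-d})$ and $E_0=-\nabla h=O(|x|^{-d})$ at infinity. Removing the cutoff gives $\int_{\Omega^c}|E_0|^2=0$, contrary to the hypothesis.

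Hence there are $v,t_0>0$ with $|\Omega_t|\ge|\Omega|+2v$ for $t\ge t_0$. Since $|\partial\Omega|=0$, we can choose $s>0$ so that $\{\dist(\cdot,\Omega)<s\}$ has measure at most $|\Omega|+v$. Let $\zeta:=\min\{\dist(\cdot,\Omega)/s,1\}$. Then $\zeta=1$ on a subset of $\Omega_t$ of measure at least $v$, and \eqref{eq:floor} gives
\[
\frac{v}{t+1/\lambda}\le\int\zeta\,\rho_t=\int(\zeta-1)(\rho_t-\mu)=-\int\nabla\zeta\cdot E_t\le\|\nabla\zeta\|_{L^2}\sqrt{2\,\mmd^2(\rho_t,\mu)} .
\]
This proves both lower bounds.

Finally, let $p:=\int x\,(\rho_0-\mu)\,dx$. At infinity, $E_0(x)=-\nabla\kk(x)\,p+O(|x|^{-d-1})$. The symmetric matrix $\sigma_d|x|^d\nabla\kk(x)$ has eigenvalues $1$ and $1-d$. If $p\ne0$, it follows that $E_0(x)\ne0$ for all large $|x|$.
\end{proof}

\section{Open problems and future directions}\label{sec:open}

\noindent\textbf{Targets without pointwise decay.}\quad
The bound $\mu\lesssim|x|^{-d}$ is the scale-invariant condition behind Lemma~\ref{lem:density}. A general bounded target may have thin, dense components arbitrarily far away, and these can compress the source. Our argument does not decide whether tightness holds for every bounded target when $d\ge3$.

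\medskip\noindent\textbf{The optimal exponents.}\quad
We do not know the largest admissible value of the tail exponent in Theorem~\ref{thm:rate}, or whether compactly supported data keep all their moments bounded in time. For the data of Theorem~\ref{thm:lower}, the energy eventually lies between $ct^{-2}$ and $Ct^{-\gamma}$. Closing this gap seems to require a description of solutions of \eqref{eq:sink} that lose mass to the point charge, with the charge weakening accordingly.

\medskip\noindent\textbf{Singular targets.}\quad
The constant in Proposition~\ref{prop:improve} does not depend on the size of the target density inside $B_r$. The proposition therefore applies uniformly to mollifications of a compactly supported measure. The constant in Proposition~\ref{prop:rigidity} does depend on the density bound, so a rate for singular targets on $\R^d$ would need an additional argument.

\end{document}
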